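# The Number of Noisy Evaluations Needed to Estimate Derivatives of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that classical difference formulas are essentially the cheapest way to differentiate a noisy function, for every order of derivative and every order of accuracy. The function is smooth with bounded derivatives. The noise has level $\varepsilon$ and is nondegenerate, a condition that covers stochastic noise with a bounded density and deterministic rounding. Estimating all $d$ partial derivatives of order $k$ in $n$ variables with error $O(\varepsilon^{p/(p+k)})$ requires at least $pd$ evaluations, even for adaptive randomized algorithms, and $(p+O(1/n))d$ evaluations suffice. When the derivatives of lower order are known, we also determine, for every number of evaluations, the order in $\varepsilon$ of the smallest volume in which the derivatives can be enclosed. The proof follows the uncertainty in a vector-valued analytic function across all scales.

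## 1 Introduction

A basic task in scientific computing is to approximate the derivatives of order $k$ of a smooth function of $n$ variables whose values come from a noisy simulation. When the simulation is expensive, the central question is how much accuracy a given number of evaluations can buy.

Moré and Wild [13] answer this question for a fixed difference formula. For noise level $\varepsilon$, they obtain two-sided bounds on the least error over all difference parameters. The error has order $\varepsilon^{1/2}$ for forward differences, $\varepsilon^{2/3}$ for central differences, and $\varepsilon^{1/2}$ for the central approximation to a second derivative. They also observe that a formula of order $p$ reaches $\varepsilon^{p/(p+1)}$ at a price of $p$ evaluations. For a derivative of order $k$, the same balance between a truncation error $h^p$ and a noise error $\varepsilon/h^k$ gives $\varepsilon^{p/(p+k)}$.

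These results leave open whether the price belongs to the formulas or to the problem. There is much room for ingenuity when many derivatives are wanted. One evaluation could serve several derivatives. The points could lie at widely different distances from the base point, with the near points used to correct the far ones, and they could be chosen adaptively. We show that none of this lowers the leading cost of the classical accuracies.

Suppose that $d$ linearly independent derivatives of order $k$ are wanted from $N$ evaluations. Write $N=pd+r$ with $0\le r<d$, and define

$$
\phi(\lambda)=\frac{\lambda}{\lambda+k},\qquad
\omega=\frac{(d-r)\,\phi(p)+r\,\phi(p+1)}{d}\le\phi(N/d). \tag{1}
$$

Thus $\omega$ is the mean exponent obtained by dividing the evaluations as evenly as possible among $d$ separate difference formulas. Our main result is that, for nondegenerate noise, no algorithm can reliably enclose the $d$ derivatives in a set of volume $o(\varepsilon^{d\omega})$. In other words, as $\varepsilon\to0$, no algorithm obtains more correct digits in total than the separate formulas do, up to an additive constant.

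It follows that the error $O(\varepsilon^{p/(p+k)})$ requires $pd$ evaluations. For the full derivative tensor this count is sharp to leading order in $n$. Table 1 gives examples.

Table 1: Least number of evaluations over all algorithms, to leading order in $n$.

| Derivative | Error | Evaluations |
|---|---|---|
| Hessian | $\varepsilon^{1/2}$ | $n^2$ |
| Hessian | $\varepsilon^{2/3}$ | $2n^2$ |
| Order 3 | $\varepsilon^{2/5}$ | $n^3/3$ |
| Order $k$ | $\varepsilon^{p/(p+k)}$ | $pn^k/k!$ |

Section 2 defines the model. Section 3 contains the main work, an inequality for noisy interpolation of vector-valued analytic functions. Section 4 deduces the lower bound for derivatives and compares it with earlier results. Section 5 gives the matching difference algorithm, and Section 6 discusses extensions and limitations.

## 2 Background

We take the base point to be the origin and work in the closed unit ball $\Omega\subset\mathbb R^n$. Let $\mathcal F$ be the class of smooth functions $f:\Omega\to\mathbb R$ with

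$$
\|D^jf(x)\|\le j!,\qquad j\ge0,\quad x\in\Omega,
$$

in the operator norm for multilinear forms. Let $\mathcal F_k$ consist of those $f\in\mathcal F$ whose derivatives of order less than $k$ vanish at the origin. Working in $\mathcal F_k$ amounts to giving the algorithm the lower derivatives for free.

Fix $k\ge1$ and a $d$-dimensional space $V$ of symmetric $k$-tensors, with the Frobenius norm. The quantity to be estimated is the orthogonal projection

$$
Z(f)=P_VD^kf(0).
$$

We call $V$ *directional* if it has a basis $u_1^{\otimes k},\dots,u_d^{\otimes k}$ with unit vectors $u_j$. In this case knowing $Z(f)$ is the same as knowing $d$ directional derivatives of order $k$. The space of all symmetric $k$-tensors is directional, with $d=\binom{n+k-1}{k}$. So is the space of symmetric matrices with a given sparsity pattern that includes the diagonal.

A simulation returns a value $y$ when asked for $f(x)$. We say that it has *noise level* $\varepsilon$ and *resolution* $\kappa\ge1$ if there is a measure $\nu$ on $\mathbb R$, independent of $f$, such that

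$$
\mathrm E\{(y-f(x))^2\}\le\varepsilon^2,\qquad
\mathcal P\{y\in A\}\le\nu(A),\qquad
\nu([t,t+\varepsilon])\le\kappa \tag{2}
$$

for all Borel sets $A$ and all $t$. The expectation and probability are conditional on $f$, $x$, and all earlier evaluations. *Nondegenerate* means that $\kappa$ stays bounded as $\varepsilon\to0$. A lower bound needs some such condition, since an exact simulation satisfies the first inequality in (2).

There are two main examples.

- The noise is independent and identically distributed, as in [13], with second moment at most $\varepsilon^2$ and density at most $\kappa/\varepsilon$. Then $\nu$ is a multiple of Lebesgue measure. If repeating a point repeats its value, we discard the repetitions and need (2) only at new points.
- The simulation is deterministic, its errors are at most $\varepsilon$, and its outputs lie in a fixed set with spacing at least $\varepsilon/(\kappa-1)$. Then $\nu$ is counting measure. No statistical property of the errors is assumed.

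An *algorithm* evaluates the simulation at no more than $N$ points of $\Omega$, chosen adaptively and possibly at random. It may know $\varepsilon$, which in practice can be estimated [12]. It returns a Borel set $S\subset V$ that is meant to contain $Z(f)$. We write $\operatorname{rad}S$ for the radius of the ball in $V$ with the same volume as $S$. An estimate with an error bound $\delta$ gives a ball with $\operatorname{rad}S=\delta$. Separate bounds for the $d$ components give a box, and then $\operatorname{rad}S$ is proportional to their geometric mean. Algorithms and simulations are assumed to be measurable.

We need two facts about determinants. First, if $\Gamma$ is a holomorphic matrix function of full row rank, the Cauchy–Binet formula writes $\det\Gamma\Gamma^*$ as a sum of squared moduli of holomorphic functions. Hence $\log\det\Gamma\Gamma^*$ is plurisubharmonic. The mean of a plurisubharmonic function over a torus centered at the origin is a convex function of the logarithms of the radii [7].

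Second, the function $\Lambda(M)=\frac12\log\det(I+MM^*)$ satisfies

$$
\Lambda(M+X)\le\Lambda(M)+\operatorname{rank}(X)\log(1+\|X\|). \tag{3}
$$

To see this, multiply $[I,\;M+X]$ on the left by $(I+MM^*)^{-1/2}$. The result is a matrix with orthonormal rows plus a perturbation of rank at most $\operatorname{rank}X$ and norm at most $\|X\|$. At most $\operatorname{rank}X$ of its singular values exceed $1$, and none exceeds $1+\|X\|$.

## 3 Estimating an Analytic Function at the Origin

The lower bound reduces to a problem in one complex variable. Let $H^2$ be the space of functions $a(z)=\sum_{j\ge0}a_jz^j$ with $a_j\in\mathbb C^d$ and $\|a\|^2=\sum\|a_j\|^2<\infty$. Given nodes $c_1,\dots,c_N$ with $|c_i|\le\frac12$ and row vectors $g_1,\dots,g_N$, define

$$
Q(a)=\|a\|^2+\sum_{i=1}^N|g_i\,a(c_i)|^2 .
$$

Let $K(z)=\sum_\beta e_\beta(z)e_\beta(z)^*$, where $(e_\beta)$ is a basis of $H^2$ that is orthonormal for $Q$. This $d\times d$ matrix is positive definite and real analytic on the unit disk, and

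$$
b^*K(z)b=\max_{Q(a)\le1}|b^*a(z)|^2,\qquad
b^*K(z)^{-1}b=\min_{a(z)=b}Q(a). \tag{4}
$$

In particular, $K(z)\preceq\frac43I$ for $|z|\le\frac12$. Statistically, $K(z)$ is the covariance of $a(z)$ that remains after $N$ noisy scalar measurements. Our goal is a lower bound on $\det K(0)$ when measurements near the origin are weak, in the sense that $\|g_i\|$ is at most of order $|c_i|^k/\varepsilon$.

For $v\ge0$, let $\langle\cdot\rangle_v$ denote the mean over the circle $|z|=\rho(v)$, where $\rho(v)=\frac12e^{-v}$. For $s\in\mathbb R$ define

$$
u(z,s)=\tfrac12\log\det\big(I+e^{-2s}K(z)^{-1}\big),\qquad U(v,s)=\langle u(\cdot,s)\rangle_v,
$$

$$
L(v,s)=-\tfrac12\big\langle\log\det\big(K+e^{-2s}I\big)\big\rangle_v .
$$

The sum $U+L=-\frac12\langle\log\det K\rangle_v$ does not depend on $s$. Thus

$$
m(v,s):=\partial_sL=-\partial_sU=\big\langle\operatorname{tr}\,e^{-2s}(K+e^{-2s}I)^{-1}\big\rangle_v\in[0,d]. \tag{5}
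$$

Roughly, $m(v,s)$ counts the components of $a(z)$ that are known on the circle to accuracy better than $e^{-s}$. We will show that an integral of $m$ bounds the information at the origin and is in turn bounded in terms of $N$. The number of measurements enters through the following lemma.

**Lemma 3.1** *Write $N=pd+r$ with $0\le r<d$. For all $v\ge0$ and all $s$,*

$$
L(v,s)\le ds,\qquad L(v,s)\le U(v,s)+L(v,s)\le N(v+1).
$$

*Moreover, there is a constant $C(N,d)$ such that*

$$
L(v,s)\le p(d-r)v+rs+C(N,d).
$$

*Proof.* The first inequality holds because $K\succeq0$, and the second because $U\ge0$. For the others we construct a Blaschke–Potapov product [16]. Set $\Theta_0=I$ and

$$
\Theta_i(z)=\Theta_{i-1}(z)\Big(I-P_i+\frac{z-c_i}{1-\bar c_iz}\,P_i\Big),
$$

where $P_i$ is an orthogonal projection of rank one whose range contains $(g_i\Theta_{i-1}(c_i))^*$. The matrix $\Theta=\Theta_N$ is unitary on the unit circle and satisfies $g_i\Theta(c_i)=0$ for all $i$. Its columns are therefore orthonormal for $Q$, so $K\succeq\Theta\Theta^*$. Jensen's formula gives

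$$
\langle\log|\det\Theta|\rangle_v=\sum_i\log\max\{\rho(v),|c_i|\}\ge-N(v+1),
$$

which proves the bound on $U+L$.

For the last inequality let $j=d-r$. The polynomial matrix $\tilde\Theta=\Theta\prod_i(1-\bar c_iz)$ has degree at most $N$, and its determinant vanishes at $0$ to order at most $N$. Let $n_1\le\dots\le n_d$ be the exponents in its local Smith form at $0$, so that $\sum n_i\le N$. We claim that $n_1+\dots+n_j\le pj$. This is clear if $n_j\le p$. Otherwise the last $r$ exponents are at least $p+1$, and the sum is at most $N-r(p+1)=pj$.

Hence some $j\times j$ minor of $\tilde\Theta$ has a nonzero coefficient of degree at most $pj$. The parameters $(c_i,P_i)$ range over a compact set, and the argument applies at every point of that set. The largest such coefficient is therefore bounded below in modulus by a positive constant that depends only on $N$ and $d$.

Mahler's inequality [11] states that a polynomial $q=\sum q_lz^l$ of degree at most $D$ satisfies $\exp\langle\log|q|\rangle_v\ge2^{-D}|q_l|\rho(v)^l$ for each $l$. Since $\langle\log|1-\bar c_iz|\rangle_v=0$, the corresponding minor $\Delta$ of $\Theta$ satisfies

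$$
\langle\log|\Delta|\rangle_v\ge-pjv-C(N,d).
$$

The result follows from $\det(\Theta\Theta^*+e^{-2s}I)\ge e^{-2rs}|\Delta|^2$. ■

Next we integrate $m$ along the line $s=E-kv$. With $E=\log(1/\varepsilon)$, this line describes the accuracy of a single measurement at radius $\rho(v)$.

**Lemma 3.2** *For every $E>0$,*

$$
k\int_0^{E/k}m(v,E-kv)\,dv\le d\,\phi(N/d)\,E+2(N+d).
$$

*The left side is also at most $d\omega E+C(N,d)$, for a suitable constant $C(N,d)$.*

*Proof.* The function $(z,\tau)\mapsto\log\det(K(z)+|\tau|^2I)$ is plurisubharmonic for $\tau\ne0$. Indeed, this holds when the series for $K$ is truncated, and the truncations converge locally uniformly. Hence $L$ is jointly concave in $(v,s)$.

Set $\tilde L=L+d$. Since $K\preceq\frac43I$, we have $\tilde L\ge0$ for $v,s\ge0$. The tangent plane at $(v,s)$ lies above $\tilde L(0,0)\ge0$, so

$$
v\,\partial_vL+s\,m\le\tilde L .
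$$

Along the line $s=E-kv$, this inequality gives

$$
\frac{d}{dv}\,\frac{\tilde L}{v}=\frac{v\,\partial_vL-kvm-\tilde L}{v^2}\le-\frac{Em}{v^2}. \tag{6}
$$

Parametrize the line by $\lambda=s/v$, so that $v=E/(\lambda+k)$ and $d\lambda=-E\,dv/v^2$. Let $A(\lambda)=\int_0^\lambda m\,d\lambda'$. We integrate (6) from $v$ to $E/k$, where $\tilde L\ge0$, and apply Lemma 3.1 to obtain

$$
A(\lambda)\le\frac{\tilde L(v,\lambda v)}{v}\le\min\{d\lambda,\,N\}+(N+d)\frac{\lambda+k}{E}. \tag{7}
$$

Since $m\le d$, we may integrate by parts:

$$
k\int_0^{E/k}m\,dv=E\int_0^\infty A'(\lambda)\phi'(\lambda)\,d\lambda
=E\int_0^\infty A(\lambda)\frac{2k}{(\lambda+k)^3}\,d\lambda .
$$

The two terms in (7) contribute $d\,\phi(N/d)E$ and $2(N+d)$, which proves the first claim.

The last part of Lemma 3.1 lets us include $p(d-r)+r\lambda$ in the minimum in (7), if we replace $N+d$ by a larger constant. The new minimum has slope $d$ on $[0,p]$, slope $r$ on $[p,p+1]$, and slope $0$ afterward. Its contribution is

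$$
E\big(d\,\phi(p)+r(\phi(p+1)-\phi(p))\big)=d\omega E .\qquad ■
$$

The remaining ingredient is an approximate maximum principle. It says that accuracy inside a circle, beyond what the measurements inside the circle can supply individually, is already present on the circle.

**Lemma 3.3** *Let $\rho=\rho(v)$ and $\tau=e^{-s}$, and define*

$$
R(v,s)=d(\tau+3\rho)+2\tau\sum_{|c_i|\le\rho}\|g_i\|+28\sum_{i=1}^N\min\Big\{\frac{|c_i|}{\rho},\frac{\rho}{|c_i|}\Big\}.
$$

*Then both $U(v+1,s)$ and $u(0,s)$ are at most $U(v,s)+R(v,s)$.*

*Proof.* Fix $z'$ with $|z'|\le\rho/e$, and let $\mu$ be the Poisson measure of $z'$ on the circle $|z|=\rho$. It suffices to show that

$$
u(z',s)\le\int u(z,s)\,d\mu(z)+R(v,s). \tag{8}
$$

The lemma follows by taking $z'=0$, or by averaging over $|z'|=\rho/e$.

By (4), the map $a\mapsto K(z')^{-1/2}a(z')$ has norm one with respect to $Q$. Extend it by zero from the isometric copy $\{(a,(g_ia(c_i))_i)\}$ to all of $H^2\oplus\mathbb C^N$. This gives an operator $B:H^2\to\mathbb C^d$ and vectors $w_i\in\mathbb C^d$ such that

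$$
K(z')^{-1/2}a(z')=Ba+\sum_iw_ig_ia(c_i),\qquad BB^*+\sum_iw_iw_i^*\preceq I. \tag{9}
$$

We convert this formula for $a(z')$ into one for $a(z)$, where $|z|=\rho$ and $z$ is not a node. Define

$$
(Ta)(\zeta)=(\zeta-z')\,\frac{a(\zeta)-a(z)}{\zeta-z},\qquad
q_i(z)=\frac{c_i-z'}{c_i-z},\qquad M(z)=\sum_iq_i(z)w_ig_i .
$$

The divided difference is $\sum_{j\ge0}z^j\mathcal S^{j+1}a$, where $\mathcal S$ is the backward shift. Hence $\|T\|\le t:=(1+\rho)/(1-\rho)$, and $\log t\le3\rho$. Since $(Ta)(z')=0$, applying (9) to $Ta$ yields

$$
M(z)a(z)=BTa+\sum_iq_i(z)w_ig_ia(c_i).
$$

The Cauchy–Schwarz inequality, with (4) and (9), now shows that

$$
M(z)K(z)M(z)^*\preceq t^2BB^*+\sum_i|q_i|^2w_iw_i^*\preceq W:=t^2I+\sum_i(|q_i|^2-1)_+w_iw_i^* .
$$

Thus $K(z)^{-1}\succeq M^*W^{-1}M$. Since $W\succeq I$,

$$
\det\big(I+\tau^2K(z)^{-1}\big)\ge\frac{\det(W+\tau^2MM^*)}{\det W}\ge\frac{\det(I+\tau^2MM^*)}{\det W}.
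$$

Because $\|w_i\|\le1$, adding the $i$th rank-one term of $W$ multiplies the determinant by at most $\max\{1,|q_i|^2\}$. Therefore

$$
\Lambda(\tau M(z))\le u(z,s)+3d\rho+\sum_i\log^+|q_i(z)|. \tag{10}
$$

Let $M_0$ be the part of the sum $M$ with $|c_i|>\rho$. It is holomorphic on the closed disk of radius $\rho$, so subharmonicity gives

$$
\Lambda(\tau M_0(z'))\le\int\Lambda(\tau M_0(z))\,d\mu(z). \tag{11}
$$

Applying (9) to constant functions shows that

$$
K(z')^{-1/2}=B_0+M_0(z')+\sum_{|c_i|\le\rho}w_ig_i,\qquad\|B_0\|\le1 .
$$

Now (3), together with $\log(1+xy)\le x+\log^+y$ for $x,y\ge0$, implies that

$$
u(z',s)\le\Lambda(\tau M_0(z'))+d\tau+\tau\sum_{|c_i|\le\rho}\|g_i\|,
$$

$$
\Lambda(\tau M_0(z))\le\Lambda(\tau M(z))+\sum_{|c_i|\le\rho}\big(\tau\|g_i\|+\log^+|q_i(z)|\big).
$$

These two bounds, (10), and (11) give (8), provided that

$$
\int\log^+|q_i|\,d\mu\le14\min\{|c_i|/\rho,\ \rho/|c_i|\}.
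$$

If $|c_i|\le\rho/4$, then $|q_i|\le1$ on the circle. If $|c_i|\ge2\rho$, then $|q_i|\le1+4\rho/|c_i|$. In the remaining case $\log^+|q_i(z)|\le\log(3\rho/|c_i-z|)$, and the right side has mean at most $\log3$ on the circle. The density of $\mu$ is at most $3$, so the integral is at most $3\log3<14/4$. ■

We can now combine the lemmas. Although the number of scales grows with $E$, each node contributes appreciably to $R$ only near its own scale.

**Theorem 3.4** *Assume that $E\ge0$ and that $\|g_i\|\le\theta_i\,e^E(2|c_i|)^k$ with $\theta_i\ge1$. There is a constant $C_k$, depending only on $k$, such that*

$$
-\tfrac12\log\det K(0)\le d\,\phi(N/d)\,E+C_k(N+d)+\sum_i\log\theta_i .
$$

*The inequality also holds with $\phi(N/d)$ replaced by $\omega$ and $C_k(N+d)$ replaced by a constant $C(N,d,k)$.*

*Proof.* We first reduce to the case $\theta_i=1$. Dividing one row $g_i$ by $\theta_i$ gives a form $Q'$ and a matrix $K'$. The difference $Q-Q'$ has rank at most one, and hence so does $K'(0)-K(0)$. Moreover, $Q\le\theta_i^2Q'$ implies that $K(0)\succeq\theta_i^{-2}K'(0)$. Thus $\det K(0)\ge\theta_i^{-2}\det K'(0)$. By increasing the constants, we may also assume that $E\ge k$.

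For $t\in[0,1)$, set $v_j=t+j$ and $s_j=E-kv_j$. Let $J$ be the last index with $s_J\ge0$. For $j<J$, Lemma 3.3 and (5) give

$$
U(v_{j+1},s_{j+1})\le U(v_j,s_j)+\int_0^km(v_j,s_j-\sigma)\,d\sigma+R(v_j,s_{j+1}).
$$

At the start, Lemma 3.1 and $L\ge-d$ give $U(v_0,s_0)\le2N+d$. At the end, $s_J<k$ and Lemma 3.3 give

$$
-\tfrac12\log\det K(0)\le u(0,s_J)+kd\le U(v_J,s_J)+R(v_J,s_J)+kd .
$$

We claim that the terms $R$ add up to at most $C_k(N+d)$. The values of $\rho(v_j)$ and of $e^{-s_j}$ form geometric sequences bounded by $1$. If $|c_i|\le\rho(v_j)$, then in the $j$th term

$$
\tau\|g_i\|\le e^k\big(|c_i|/\rho(v_j)\big)^k\le e^k|c_i|/\rho(v_j).
$$

Finally, $\sum_j\min\{|c_i|/\rho(v_j),\rho(v_j)/|c_i|\}\le4$ for each $i$. This proves the claim.

We now add the inequalities and integrate over $t$. The points $v_j$ with $j<J$ sweep out the interval $[0,E/k-1]$ once. Since $m\ge0$,

$$
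-\tfrac12\log\det K(0)\le\int_0^k\int_0^{(E-\sigma)/k}m(v,E-\sigma-kv)\,dv\,d\sigma+C_k(N+d).
$$

Lemma 3.2, with $E-\sigma$ in place of $E$, yields both statements. ■

## 4 Estimating Derivatives of Any Order

We return to the model of Section 2. Let $G_k,G_{k+1},\dots$ be tensors of orders $k,k+1,\dots$ on $\mathbb R^n$ whose entries are independent standard normal variables, and consider the random function

$$
f_G(x)=\gamma\sum_{j\ge k}4^{-j}\langle G_j,x^{\otimes j}\rangle,\qquad\gamma=\frac1{20\sqrt n}. \tag{12}
$$

Then $Z(f_G)=\gamma\,4^{-k}k!\,P_VG_k$, and $P_VG_k$ is a standard normal vector in $V$.

This function lies in $\mathcal F_k$ with probability at least $9/10$. Indeed, unit vectors satisfy $\|\bigotimes_l u_l-\bigotimes_l u_l'\|^2\le\sum_l\|u_l-u'_l\|^2$, so the Sudakov–Fernique inequality [18] gives $\mathrm E\|G_j\|\le j\sqrt n$ in the operator norm. On $\Omega$ we have

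$$
\|D^if_G(x)\|\le i!\,\gamma\sum_j2^{-j}\|G_j\|
$$

for every $i$, and the sum has mean at most $2\sqrt n$. Markov's inequality gives the assertion.

**Lemma 4.1** *Let $0<\varepsilon\le1$ and $E=\log(n^{(k-1)/2}/\varepsilon)$. Suppose that $f_G$ is observed at fixed points $x_1,\dots,x_N\in\Omega$ with independent normal errors of variance $\varepsilon^2$. The conditional covariance $\Sigma$ of $P_VG_k$ satisfies*

$$
-\tfrac12\log\det\Sigma\le d\,\phi(N/d)\,E+C_k(N+d),\qquad
-\tfrac12\log\det\Sigma\le d\omega E+C(N,d,k).
$$

*Proof.* The formula for conditioning a Gaussian measure gives, for $b\in V$,

$$
b^T\Sigma^{-1}b=\min\Big\{\sum_j\|H_j\|_F^2+\varepsilon^{-2}\sum_if_H(x_i)^2\ :\ P_VH_k=b\Big\}.
$$

Fix a unit vector $\ell$ and restrict the minimum to $H_{k+j}=a_j\otimes\ell^{\otimes j}$ with $a_j\in V$. The objective becomes $Q(a)$, with

$$
c_i=\tfrac14\,\ell^Tx_i,\qquad g_i=\gamma\,4^{-k}\varepsilon^{-1}\big(P_Vx_i^{\otimes k}\big)^T .
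$$

These data are real, so complex coefficients do not lower the restricted minimum. By (4), $\Sigma^{-1}\preceq K(0)^{-1}$, and hence $\det\Sigma\ge\det K(0)$.

The hypothesis of Theorem 3.4 holds with $\theta_i=1$ if $x_i=0$, and otherwise with

$$
\theta_i=\max\Big\{1,\frac{\|x_i\|}{\sqrt n\,|\ell^Tx_i|}\Big\}^k .
$$

If $\ell$ is uniform on the unit sphere, then $\mathcal P\{\sqrt n\,|\ell^Tx|<t\|x\|\}\le t$ for $0<t\le1$. Thus $\mathrm E\log\theta_i\le k$, and some $\ell$ satisfies $\sum\log\theta_i\le kN$. The result follows from Theorem 3.4. ■

Lemma 4.1 concerns fixed points and normal errors. A change of measure removes both restrictions.

**Theorem 4.2** *Assume that the simulation has noise level $\varepsilon\le1$ and resolution $\kappa$. Let $\alpha$ be either $\phi(N/d)$ or $\omega$. There is a constant $c>0$ such that, with*

$$
\delta=c\,\sqrt{d/n}\ \Big(\frac{\varepsilon}{n^{(k-1)/2}}\Big)^{\alpha},
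$$

*every algorithm that uses at most $N$ evaluations satisfies*

$$
\mathcal P\{Z(f)\in S\ \text{ and }\ \operatorname{rad}S\le\delta\}\le\tfrac14
$$

*for some $f\in\mathcal F_k$. If $\alpha=\phi(N/d)$, then $c$ depends only on $k$, $\kappa$, and an upper bound for $N/d$. If $\alpha=\omega$, then $c$ depends only on $k$, $\kappa$, $N$, and $d$.*

*Proof.* We may assume that exactly $N$ evaluations are made. Fix the random choices of the algorithm. The vector $y$ of returned values then determines the points $x_i=x_i(y_1,\dots,y_{i-1})$ and the set $S(y)$. Replace $S(y)$ by the empty set if its radius exceeds $\delta$.

Let $\pi$ be the law of (12), and define

$$
\chi(f,y)=\exp\Big(-\frac1{2\varepsilon^2}\sum_i(y_i-f(x_i))^2\Big).
$$

For $f\in\mathcal F_k$, (2) and Markov's inequality show that $\chi\ge e^{-5N}$ with probability at least $9/10$. By (2) again, the law of $y$ given $f$ is dominated by $\nu^N$. Therefore

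$$
\mathcal P\{f\in\mathcal F_k,\ Z(f)\in S\}\le\frac1{10}+e^{5N}\iint\mathbf 1\{Z(f)\in S(y)\}\,\chi(f,y)\,d\pi(f)\,d\nu^N(y). \tag{13}
$$

For fixed $y$, the measure $\chi\,d\pi$ is a multiple of the conditional law in Lemma 4.1. Under that law, $Z(f)$ is normal with covariance $\beta^2\Sigma$, where $\beta=\gamma4^{-k}k!$. A ball of radius $\delta$ in $V$ has volume at most $(2\pi e/d)^{d/2}\delta^d$. Bounding the normal density by its maximum, we find that $S(y)$ has conditional probability at most

$$
\eta=\Big(\frac{\sqrt e\,\delta}{\beta\sqrt d}\Big)^d\sup_{x_1,\dots,x_N}(\det\Sigma)^{-1/2}.
$$

The double integral in (13) is thus at most $\eta\iint\chi\,d\pi\,d\nu^N$.

For every real $b$, the last condition in (2) gives

$$
\int e^{-(t-b)^2/2\varepsilon^2}d\nu(t)\le2\kappa\sum_{j\ge0}e^{-j^2/2}\le4\kappa .
$$

Integrating over $y_N,\dots,y_1$ in this order, with $f$ fixed, yields $\iint\chi\,d\pi\,d\nu^N\le(4\kappa)^N$.

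By Lemma 4.1, a constant $c$ with the stated dependence makes $(4\kappa e^5)^N\eta\le1/10$. The left side of (13) is then at most $1/5$, and this remains true after averaging over the random choices of the algorithm. Since $\pi(\mathcal F_k)\ge9/10$, some $f\in\mathcal F_k$ has success probability at most $2/9$. ■

For the full derivative tensor we obtain a bound whose constant does not depend on the dimension.

**Corollary 4.3** *Let $d=\binom{n+k-1}{k}$ and $N\le\lambda d$, and assume that the simulation has noise level $\varepsilon\le1$ and resolution $\kappa$. For every algorithm that computes an estimate $\hat D$ from $N$ evaluations, there is an $f\in\mathcal F_k$ such that*

$$
\|\hat D-D^kf(0)\|_F\ge c(k,\kappa,\lambda)\,\varepsilon^{\lambda/(\lambda+k)}
$$

*with probability at least $3/4$.*

*Proof.* Apply Theorem 4.2 with $\alpha=\phi(N/d)\le\phi(\lambda)$ to the ball of radius $\delta$ about $\hat D$. Since $d\ge n^k/k!$ and $\alpha<1$, the total power of $n$ in $\delta$ is nonnegative. ■

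Related results have appeared in several settings. The analyses in [3, 6, 13, 17] optimize the difference parameter for given formulas, and the survey [2] records the costs of the standard higher-order gradient formulas. Minimax lower bounds are known for gradient estimation [1, 9] and for optimization from noisy values [10]. They fix a finite order of smoothness and describe how the error decays as the number of independent samples grows. In a similar way, smoothness limits the convergence rate of stencils in Sobolev spaces [5]. In Theorem 4.2 the function is analytic, and the exponent is limited only by the number of evaluations.

The count $pd$ has an elementary analog without noise. Suppose that a stencil has fewer than $pd$ points, and choose $\ell$ with $\ell^Tx\neq0$ at all of its nonzero points. There are $a_0,\dots,a_{p-1}\in V$, not all zero, such that $\sum_j\langle a_j,x^{\otimes k}\rangle(\ell^Tx)^j$ vanishes on the stencil. After dividing by a power of $\ell^Tx$ we have $a_0\ne0$, so no formula on this stencil is exact for polynomials of degree $k+p-1$. A general linear form is used in a similar way to bound Waring ranks [4].

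This argument gives no bound in the presence of noise, because $a_0$ can be arbitrarily small when the stencil is nearly degenerate or has several scales. Section 3 overcomes this difficulty.

Several of our tools are classical. Blaschke products are the usual extremal functions in the optimal recovery of analytic functions [14], and Gaussian conditioning is the usual way to treat adaptive information [15]. The idea of following a spectrum across radii, with different convexity properties on the two sides of a threshold, was suggested by the theory of subsidiary radii for $p$-adic differential equations [8]. We use no result from that theory.

## 5 An Algorithm That Attains the Bound

The matching upper bound comes from standard extrapolation. We give the details in order to count the evaluations. Assume that $V$ is directional with directions $u_1,\dots,u_d$, let $N=pd+r$, and write $y(x)$ for the computed value at $x$.

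**Algorithm 5.1** *Difference estimates with an even division of the evaluations.*

> 1. If $f$ is known to lie in $\mathcal F_k$, set $\hat P=0$. Otherwise choose $\binom{n+k-2}{k-1}$ unit vectors whose $(k-1)$st tensor powers span the symmetric $(k-1)$-tensors. Along each one, interpolate $y$ at $0,h_0,\dots,(p+k)h_0$, where $h_0=\varepsilon^{1/(p+k+1)}/(p+k)$. From the derivatives of these interpolants at $0$, form by least squares an estimate $\hat P$ of the Taylor polynomial of $f$ of degree $k-1$.
> 2. Set $p_j=p+1$ for $j\le r$ and $p_j=p$ for $j>r$.
> 3. If $p_j=0$, set $\hat z_j=0$. Otherwise set $h=\varepsilon^{1/(p_j+k)}/p_j$ and
> $$\hat z_j=k!\sum_{i=1}^{p_j}(-1)^{i+1}\binom{p_j}{i}\frac{y(ihu_j)-\hat P(ihu_j)}{(ih)^k}.$$

Step 3 uses $N$ evaluations in all. Step 1 uses none on $\mathcal F_k$, and on $\mathcal F$ it uses at most

$$
N_0=1+(p+k)\binom{n+k-2}{k-1}.
$$

**Theorem 5.2** *Assume that $V$ is directional, $f\in\mathcal F$, and the simulation has noise level $\varepsilon\le1$. There is a constant $C$, independent of $f$ and $\varepsilon$, such that Algorithm 5.1 satisfies*

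$$
\mathrm E\big\{(\hat z_j-\langle D^kf(0),u_j^{\otimes k}\rangle)^2\big\}^{1/2}\le C\varepsilon^{\phi(p_j)},\qquad 1\le j\le d .
$$

*These estimates define a set $S$ with $\operatorname{rad}S\le C\varepsilon^\omega$ that contains $Z(f)$ with probability at least $9/10$.*

*Proof.* We measure errors in root mean square. Let $P$ be the exact Taylor polynomial of degree $k-1$.

In Step 1, the directional derivatives of order $l<k$ have error $O(h_0^{p+k+1-l}+\varepsilon h_0^{-l})=O(\varepsilon h_0^{-l})$. They determine $D^lf(0)$, because a form of degree $l$ that vanishes at all the chosen vectors has a multiple of degree $k-1$ with the same property and must therefore be zero. Since $h=O(h_0)$, it follows that $\hat P-P=O(\varepsilon)$ at the nodes of Step 3.

By Taylor's theorem,

$$
\psi(t)=k!\,\frac{(f-P)(tu_j)}{t^k}=k\int_0^1(1-\sigma)^{k-1}\langle D^kf(\sigma tu_j),u_j^{\otimes k}\rangle\,d\sigma
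$$

has bounded derivatives of each order on $[0,1]$, and $\psi(0)$ is the required derivative. Step 3 extrapolates $\psi$ to $0$ from $p_j$ values, each with error $O(\varepsilon/h^k)$. The total error is $O(h^{p_j}+\varepsilon/h^k)=O(\varepsilon^{\phi(p_j)})$. If $p_j=0$, the error is at most $k!$.

By Markov's inequality, all $d$ errors are at most $\sqrt{10d}$ times these bounds with probability at least $9/10$. The resulting parallelepiped has volume $O(\varepsilon^{d\omega})$. ■

Combining the two bounds gives the results announced in the introduction.

**Corollary 5.3** *Consider simulations with noise level $\varepsilon\to0$ and bounded resolution.*

*(a) If $V$ is directional, then for every $N$ the least radius of an enclosure that holds with probability $9/10$ for all $f\in\mathcal F_k$ is of exact order $\varepsilon^\omega$.*

*(b) Let $d=\binom{n+k-1}{k}$ and $p\ge1$. The least number $N^*$ of evaluations with which $D^kf(0)$ can be estimated on $\mathcal F$ with root mean square error $O(\varepsilon^{p/(p+k)})$ satisfies*

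$$
pd\le N^*\le pd+1+\frac{k(p+k)}{n+k-1}\,d .
$$

*Proof.* Part (a) follows from Theorem 4.2 with $\alpha=\omega$ and Theorem 5.2. For (b), if $N<pd$, then Corollary 4.3 with $\lambda=N/d$ gives an exponent smaller than $p/(p+k)$. The upper bound is $pd+N_0$, which suffices by Theorem 5.2. ■

## 6 Extensions

The space $V$ need not be fixed in advance. The proof of Theorem 4.2 applies Lemma 4.1 separately for each vector $y$ of returned values, and the lemma is uniform in $V$. The theorem therefore holds when the algorithm chooses the $d$-dimensional space $V$ after seeing the data. This covers Krylov methods, in which each direction depends on the earlier differences.

The results also extend to vector-valued functions, if each component has noise level $\varepsilon$ and the law of the returned vector is dominated by a product of copies of $\nu$. We draw the components independently from (12), with $\gamma$ divided by their number. The conditional covariance is then block diagonal, and Lemma 4.1 applies to each block. The exponents are unchanged, while the constants also depend on the number of components.

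Two questions remain. When $d$ does not divide $N$, Corollary 5.3(a) determines the optimal volume of an enclosure, but Algorithm 5.1 distributes the accuracy unevenly among the directions. For the error in norm we then have only a lower bound of order $\varepsilon^\omega$, which we do not claim is attained. We have also not determined the optimal dependence of the constants on $n$.

## References

[1] A. Alabdulkareem and J. Honorio, *Information-theoretic lower bounds for zero-order stochastic gradient estimation*, arXiv:2003.13881, 2020.

[2] A. S. Berahas, L. Cao, and K. Scheinberg, *Stochastic and noisy oracles in smooth continuous optimization*, arXiv:2610.41086, 2026.

[3] R. C. M. Brekelmans, L. Driessen, H. J. M. Hamers, and D. den Hertog, *Gradient estimation schemes for noisy functions*, J. Optim. Theory Appl., 126 (2005), pp. 529–551.

[4] E. Carlini, M. V. Catalisano, L. Chiantini, A. V. Geramita, and Y. Woo, *Symmetric tensors: Rank, Strassen's conjecture and e-computability*, arXiv:1506.03176, 2015.

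[5] O. Davydov and R. Schaback, *Optimal stencils in Sobolev spaces*, arXiv:1611.04750, 2016.

[6] P. E. Gill, W. Murray, M. A. Saunders, and M. H. Wright, *Computing forward-difference intervals for numerical optimization*, SIAM J. Sci. Statist. Comput., 4 (1983), pp. 310–321.

[7] L. Hörmander, *Notions of Convexity*, Birkhäuser, 1994.

[8] K. S. Kedlaya, *p-adic Differential Equations*, Cambridge University Press, 2010.

[9] H. Lam, H. Li, and X. Zhang, *Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations*, arXiv:2007.04443, 2020.

[10] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov, *Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions*, arXiv:2610.05517, 2026.

[11] K. Mahler, *An application of Jensen's formula to polynomials*, Mathematika, 7 (1960), pp. 98–100.

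[12] J. J. Moré and S. M. Wild, *Estimating computational noise*, SIAM J. Sci. Comput., 33 (2011), pp. 1292–1314.

[13] J. J. Moré and S. M. Wild, *Estimating derivatives of noisy simulations*, Preprint ANL/MCS-P1785-0810, Argonne National Laboratory, 2010.

[14] K. Yu. Osipenko, *Optimal Recovery of Analytic Functions*, Nova Science Publishers, 2000.

[15] L. Plaskota, *Noisy Information and Computational Complexity*, Cambridge University Press, 1996.

[16] V. P. Potapov, *The multiplicative structure of J-contractive matrix functions*, Amer. Math. Soc. Transl. (2), 15 (1960), pp. 131–243.

[17] H.-J. M. Shi, Y. Xie, M. Q. Xuan, and J. Nocedal, *Adaptive finite-difference interval estimation for noisy derivative-free optimization*, arXiv:2110.06380, 2021.

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
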